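\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\real}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Zc}{\boldsymbol{\zeta}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathbb{U}}
\DeclareMathOperator{\Tp}{Tp}
\DeclareMathOperator{\inte}{int}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\bf Exact setpoint control of bilinear systems from noisy data\\
without knowing the equilibrium input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
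We study the regulation of an unknown bilinear system to a state setpoint from noisy data.
Bisoffi, Steeman and De Persis stabilize the setpoint when its equilibrium input is known, and otherwise only a neighborhood of it.
We obtain exponential stability without knowing this input.
We assume that the input exists, that the data have full rank, and that the equilibrium inputs consistent with the data form a bounded set.
Our first result is for continuous time, with these inputs interior to a compact convex input set.
Given a smooth nondegenerate Lyapunov function and a decay rate, one dynamic controller attains that rate and sublevel set, up to arbitrarily small losses, for all consistent systems that admit the setpoint, if and only if the function is a control Lyapunov function with that rate for each of them separately.
Second, when the matrix inequalities of those authors hold on a compact convex set containing the equilibrium input, an explicit controller with one state per input suffices.
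It recovers their basin of attraction up to an arbitrarily small loss in continuous time, and entirely in discrete time if that set is small enough.
\end{abstract}

\section{Introduction}

In much of data-driven control, noisy measurements and a bound on the noise single out a set of systems, and one controller is sought for the whole set \cite{petersen,qmi}.
Bisoffi, Steeman and De Persis \cite{source} applied this approach to regulating a bilinear system to a state setpoint.
If the input that holds the system at the setpoint is known, their Theorems~1 and~2 give asymptotic stability with an ellipsoidal basin of attraction.
The conditions are sufficient, and are linear matrix inequalities (LMIs) once a scalar is fixed.
If that input is not known, no constant input suits all consistent systems \cite[Lemma~2]{source}, and their Theorem~3 stabilizes only a neighborhood of the setpoint.

We show that dynamic feedback removes this limitation.
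The data define an indefinite quadratic form that is nonnegative on the graph of every consistent system.
When a guess of the equilibrium input is contradicted by the current motion of the state, this form gives a direction that improves the guess for all consistent systems at once.
The improvement compensates for what the wrong guess adds to the derivative of the Lyapunov function.

\emph{Related literature.}
Data-driven stabilization of bilinear systems with a guaranteed basin was studied in \cite{bilinear}.
Later designs use sum-of-squares programs and rational controllers, or allow for stochastic data \cite{strasser,chatz,xie}; see the survey \cite{survey}.
They stabilize a known equilibrium pair.
Integral action is designed from data in \cite{hu} by enforcing contraction, and in \cite{giessler} for linear systems and noise-free data.
After \cite{source}, the closest work is \cite{liu}, which stabilizes an equilibrium with unknown input.
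It requires a constant input matrix, cancellation of the nonlinearities, and data perturbed only by signals of a known exosystem.
For linear systems, \cite{liao} uses a known equilibrium subspace as prior information.

Several of our tools are borrowed.
The estimator of Section~\ref{sec:lmi} has the structure of a disturbance observer, and recovering nominal performance by a fast saturated observer is an idea of \cite{back,freidovich}.
Choosing a projection that does not amplify unmatched uncertainty appears in integral sliding mode control \cite{castanos}.
Adapting only when an inequality is violated follows the method of recursive aim inequalities \cite{yakubovich}.
Lemma~\ref{lem:graph} is a form of Douglas' lemma \cite{douglas}, and Lemma~\ref{lem:feedback} uses Artstein's partition of unity \cite{artstein}.
What we add are the estimators derived from the quadratic form of the data and the resulting theorems.

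\emph{Contribution.}
We work under Assumptions~\ref{ass:rank} and~\ref{ass:eq} below.
Theorem~\ref{thm:main} gives, in continuous time and with bounded inputs, a necessary and sufficient condition for exponential regulation with the decay rate and the sublevel set of a given Lyapunov function.
The condition is the one a designer who knows the model would need, imposed on each consistent system that admits the setpoint.
Theorems~\ref{thm:ct} and~\ref{thm:dt} extend \cite[Thms.~1 and~2]{source} from a known equilibrium input to any compact convex set of inputs on which the same LMIs hold, by explicit controllers.

\emph{Structure.}
The problem and the key inequality are in Section~\ref{sec:data}.
Section~\ref{sec:main} proves the characterization, Section~\ref{sec:lmi} gives the LMI designs, and Section~\ref{sec:example} solves an example for which the programs of \cite{source} are infeasible.

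\emph{Notation.}
We write $(a,b)$ for stacked vectors, $\otimes$ for the Kronecker product, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm.
Moreover, $\Tp A:=A+A^\top$, and $\star$ denotes a block determined by symmetry.
For symmetric $J$, $J[q]:=q^\top Jq$, and for $R\succ0$, $|v|_R^2:=v^\top Rv$.

\section{Data, control problem, preliminary results}
\label{sec:data}

As in \cite{source}, the system is
\begin{equation}
\label{sys}
x^\circ=\Theta_\star w(x,u),\qquad
\Theta_\star=\bmat{A_\star&B_\star&C_\star&d_\star},\qquad
w(x,u):=(x,\,u,\,u\otimes x,\,1),
\end{equation}
with $x\in\real^n$, $u\in\real^m$, and $x^\circ$ equal to $\dot x$ or $x^+$.
The matrix $\Theta_\star$ is unknown.
An experiment provides samples of $x^\circ$ and $w(x,u)$, stored as the columns of $X_1$ and $W_0$.
They satisfy $X_1=\Theta_\star W_0+E_0$, where the noise obeys $E_0E_0^\top\preceq\Xi\Xi^\top$ for a known $\Xi$.

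\begin{assumption}
\label{ass:rank}
The rows of $W_0$ are linearly independent.
\end{assumption}

Subtracting the setpoint $\bar x$ from the state gives a system of the same form with the same noise.
We therefore take $\bar x=0$; the offset $d_\star$ remains unknown.
The translation multiplies $W_0$ by an invertible matrix and does not change the solutions of the programs in \cite[Thms.~1 and~2]{source}.
Let
\[
\mb A:=W_0W_0^\top,\quad \Zc:=\mb A^{-1}W_0X_1^\top,\quad
\mb Q:=\Xi\Xi^\top-(X_1-\Zc^\top W_0)(X_1-\Zc^\top W_0)^\top\succeq0,
\]
and, for $\epsilon\ge0$, let $\mb Q_\epsilon:=\mb Q+\epsilon I$ and
\[
\C_\epsilon:=\big\{\Theta=\bmat{A&B&C&d}\colon(\Theta-\Zc^\top)\mb A(\Theta-\Zc^\top)^\top\preceq\mb Q_\epsilon\big\}.
\]
These sets are compact, convex and nested, and $\C:=\C_0$ is the set of systems consistent with the data \cite[Eq.~(14)]{source}.
The systems with equilibrium input $v$, and the equilibrium inputs consistent with the data, are
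\[
\C_\epsilon(v):=\{\Theta\in\C_\epsilon\colon Bv+d=0\},\qquad
\C(v):=\C_0(v),\qquad
\V_0:=\{v\colon\C(v)\neq\emptyset\}.
\]
For $\V\subseteq\real^m$, let $\C(\V):=\bigcup_{v\in\V}\C(v)$.
This union need not be convex when $\V$ is.

\begin{assumption}
\label{ass:eq}
There exists $\bar u_\star$ with $B_\star\bar u_\star+d_\star=0$, and $\V_0$ is bounded.
\end{assumption}

\begin{problem}
\label{prob}
Let $\V$ be a compact convex set known to contain $\bar u_\star$.
Design one controller that makes the setpoint exponentially stable, with a guaranteed basin of attraction, for every system in $\C(\V)$.
\end{problem}

The choice $\V=\V_0$, which Lemma~\ref{lem:V0} allows, uses nothing but the data.
The choice $\V=\{\bar u_\star\}$ is the case of a known equilibrium input.

Whenever $\mb Q_\epsilon\succ0$, define the symmetric matrix $J_\epsilon$ by
\begin{equation}
\label{J}
J_\epsilon[(y,w)]:=w^\top\mb A^{-1}w-(y-\Zc^\top w)^\top\mb Q_\epsilon^{-1}(y-\Zc^\top w).
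\end{equation}
The graph of $\Theta$ is the subspace $\G(\Theta):=\{(\Theta w,w)\colon w\in\real^{n+m+mn+1}\}$.
Define $p$, $N$, $H_\epsilon$ and $R_\epsilon$ by
\begin{equation}
\label{HR}
p(v):=(0,w(0,v))=p(0)+Nv,\qquad H_\epsilon:=-N^\top J_\epsilon,\qquad R_\epsilon:=H_\epsilon N.
\end{equation}
Then $Bv+d=0$ means $p(v)\in\G(\Theta)$, and $Bh=0$ means $Nh\in\G(\Theta)$.

\begin{lemma}
\label{lem:graph}
Under Assumption~\ref{ass:rank}, let $\mb Q_\epsilon\succ0$.
A subspace lies in $\G(\Theta)$ for some $\Theta\in\C_\epsilon$ if and only if $J_\epsilon[\cdot]\ge0$ on it.
If $\epsilon>0$, there is $c_0>0$ such that $J_\epsilon[q]\ge c_0|q|^2$ for all $\Theta\in\C$ and $q\in\G(\Theta)$.
\end{lemma}
\begin{proof}
In the coordinates $a=\mb A^{-1/2}w$, $b=\mb Q_\epsilon^{-1/2}(y-\Zc^\top w)$, the form \eqref{J} is $|a|^2-|b|^2$.
The graph of $\Theta$ is $b=\Upsilon a$ with $\Upsilon:=\mb Q_\epsilon^{-1/2}(\Theta-\Zc^\top)\mb A^{1/2}$, and $\Theta\in\C_\epsilon$ means $\|\Upsilon\|\le1$.
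This proves ``only if''.
If $|b|\le|a|$ on a subspace, then $a\mapsto b$ is a well-defined linear contraction, which we extend by zero on the orthogonal complement of its domain.
This proves ``if''.
The last claim holds because $\Theta\in\C$ gives $\|\Upsilon\|^2\le\|\mb Q\|/(\|\mb Q\|+\epsilon)<1$.
\end{proof}

\begin{lemma}
\label{lem:V0}
Under Assumption~\ref{ass:rank}, let $\V_0\ne\emptyset$.
The following are equivalent:
(a)~$\V_0$ is bounded;
(b)~$B$ has full column rank for all $\Theta\in\C$;
(c)~$R_\epsilon\succ0$ for all small $\epsilon>0$.
If they hold, $\V_0$ is compact and convex.
\end{lemma}
\begin{proof}
The compact sets $\C_\epsilon(v)$ decrease to $\C(v)$ as $\epsilon\downarrow0$.
By Lemma~\ref{lem:graph}, $\V_0$ is thus the intersection of the nested sets $\{v\colon J_\epsilon[p(v)]\ge0\}$, $\epsilon>0$.
Under (c), these are ellipsoids for small $\epsilon$, which gives (a) and the last claim.
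By compactness, (b) extends to $\C_\epsilon$ for small $\epsilon$.
Lemma~\ref{lem:graph} then gives $J_\epsilon[Nh]<0$ for $h\ne0$, which is (c).
Finally, suppose $Bh=0$ for some $\Theta\in\C$ and $h\ne0$.
For $v\in\V_0$, $t\in\real$ and $\epsilon>0$,
\[
J_\epsilon[p(v+th)]+J_\epsilon[p(v-th)]=2J_\epsilon[p(v)]+2t^2J_\epsilon[Nh]\ge0.
\]
For each $t$, one of the two terms on the left is nonnegative along a sequence $\epsilon\downarrow0$.
So $v+th$ or $v-th$ is in $\V_0$, and (a) fails.
\end{proof}

For $\mb Q\succ0$, the test in (c) reduces to $R_0\succ0$, and $\V_0=\{v\colon J_0[p(v)]\ge0\}$.
The next result shows that boundedness of $\V_0$ is essentially forced if only the data are available and inputs are bounded.

\begin{lemma}
\label{lem:nec}
Under Assumption~\ref{ass:rank}, suppose that $m\le n$, $E_0E_0^\top\prec\Xi\Xi^\top$ and $B_\star\bar u_\star+d_\star=0$.
If every system in $\C(\V_0)$ has a solution that converges to $0$ with input in a compact convex set $\U$, then $\V_0\subseteq\U$.
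\end{lemma}
\begin{proof}
Along such a solution, the time averages of $Bu+d$ tend to zero.
So every system in $\C(\V_0)$ has an equilibrium input in $\U$.
The strict noise bound gives $(\Theta_\star-\Zc^\top)\mb A(\Theta_\star-\Zc^\top)^\top\prec\mb Q$, hence $\mb Q\succ0$ and $J_0[p(\bar u_\star)]>0$.

Suppose $v\in\V_0\setminus\U$.
On a line through $v$ and $\bar u_\star$, $J_0[p(\cdot)]$ is a polynomial of degree at most two that is nonnegative at $v$ and positive somewhere.
It is then positive at points arbitrarily close to $v$, so we may assume $J_0[p(v)]>0$.
The contraction built in the proof of Lemma~\ref{lem:graph} for the span of $p(v)$ has norm less than one, so $\C(v)$ contains an interior point of $\C$.
Perturbing $B$ while keeping $d=-Bv$, we find a system in $\C(v)$ whose $B$ has full column rank.
Its only equilibrium input is $v\notin\U$, a contradiction.
\end{proof}

From now on, $\epsilon>0$ is small enough that $R_\epsilon\succ0$, and we write $J$, $H$, $R$ without subscript.
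All our designs rest on the next inequality.
Its vector $\delta$ does not involve the equilibrium input $\bar u$.

\begin{lemma}
\label{lem:key}
Let $\Theta\in\C(\bar u)$, $q\in\G(\Theta)$, $v\in\real^m$, $a\in\real$ and $\delta:=q-a\,p(v)$.
Then
\begin{equation}
\label{key}
2a\,(v-\bar u)^\top H\delta\le J[\delta]-a^2|v-\bar u|_R^2 .
\end{equation}
\end{lemma}
\begin{proof}
The vector $q-a\,p(\bar u)=\delta+aN(v-\bar u)$ is in $\G(\Theta)$, so $J[\delta+aN(v-\bar u)]\ge0$ by Lemma~\ref{lem:graph}.
Expanding with \eqref{HR} gives \eqref{key}.
\end{proof}

\section{Data-driven setpoint control with a given Lyapunov function}
\label{sec:main}

In this section, time is continuous and the input is constrained to a compact convex set $\U$.
Let $V\colon\real^n\to\real$ be twice continuously differentiable and positive definite, with $\nabla^2V(0)\succ0$ and $\{x\colon V(x)<1\}$ bounded.
Denote the closure of this set by $\B$.
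An example is $V(x)=x^\top P^{-1}x$ with $P\succ0$.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:rank} and~\ref{ass:eq}, let $\V\subseteq\V_0\cap\inte\U$ be nonempty, compact and convex, and let $\alpha>0$.
The following are equivalent.
\begin{enumerate}
\item[(i)] For each $\Theta\in\C(\V)$ and each $x\in\B$, there is $u\in\U$ with
$\nabla V(x)^\top\Theta w(x,u)\le-\alpha V(x)$.
\item[(ii)] For each $\beta\in(0,\alpha)$ and $\eta\in(0,1)$, there is a locally Lipschitz, time-invariant dynamic state feedback of order $n+m$, with values in $\U$ and initial state determined by $x(0)$, with the following property.
For every $\Theta\in\C(\V)$, its interconnection with $\dot x=\Theta w(x,u)$ has a locally exponentially stable equilibrium with $x=0$.
Every solution with $V(x(0))\le1-\eta$ converges to this equilibrium and satisfies
\begin{equation}
\label{decay}
V(x(t))\le\exp(-\beta t)\big(V(x(0))+\eta\big)\qquad\forall t\ge0 .
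\end{equation}
\end{enumerate}
Moreover, under (i), the controllers can be chosen so that, for $\dot x=\Theta w(x,u)+e$ with measurable noise $|e(t)|\le\bar e$,
\begin{equation}
\label{iss}
V(x(t))\le\exp(-\beta t)\big(V(x(0))+\eta\big)+\gamma\bar e^{\,2}\qquad\forall t\ge0
\end{equation}
whenever $V(x(0))+\eta+\gamma\bar e^{\,2}\le1$.
The constant $\gamma$ does not depend on $\eta$ or $\Theta$.
\end{theorem}

The proof needs two auxiliary results, both in the setting of the theorem.
The first builds a feedback for each guess $v$ of the equilibrium input.

\begin{lemma}
\label{lem:feedback}
Let (i) hold and $\beta_1\in(0,\alpha)$.
There are $\epsilon>0$ and a Lipschitz map $k\colon\real^n\times\V\to\U$, with $k(0,v)=v$, such that
\[
\nabla V(x)^\top\Theta w(x,k(x,v))\le-\beta_1V(x)\qquad\forall x\in\B,\ v\in\V,\ \Theta\in\C_\epsilon(v).
\]
\end{lemma}
\begin{proof}
Let $\Omega$ be the compact set of $\omega=(r,\theta,v)$ with $r\ge0$, $|\theta|=1$, $r\theta\in\B$ and $v\in\V$.
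By Taylor's formula, $\nabla V(r\theta)=r\,g(r,\theta)$ and $V(r\theta)=r^2h(r,\theta)$, where $g$ and $h$ are continuous, $h>0$ and $g(0,\theta)=\nabla^2V(0)\theta$.
Define
\[
\varphi(\omega,\Theta,\mu):=g(r,\theta)^\top\big(A\theta+B\mu+C((v+r\mu)\otimes\theta)\big)+\beta_1h(r,\theta).
\]
If $Bv+d=0$, then
\begin{equation}
\label{blowup}
\nabla V(r\theta)^\top\Theta w(r\theta,v+r\mu)+\beta_1V(r\theta)=r^2\varphi(\omega,\Theta,\mu).
\end{equation}
Let $\mathcal M_\omega$ be the convex set $\{\mu\colon v+r\mu\in\inte\U\}$.
We claim that for all $\omega\in\Omega$ and $\Theta\in\C(v)$, some $\mu\in\mathcal M_\omega$ gives $\varphi<0$.

For $r>0$, this follows from (i), \eqref{blowup}, $\beta_1<\alpha$ and the density of $\inte\U$ in $\U$.
For $r=0$ we have $\mathcal M_\omega=\real^m$, so the claim is clear unless $B^\top\nabla^2V(0)\theta=0$.
In that case, consider
\[
\Gamma(x):=(B+C(I_m\otimes x))^\top\nabla V(x).
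\]
This map is continuously differentiable and vanishes at $0$.
Its Jacobian at $0$ is $B^\top\nabla^2V(0)$, which is onto by Lemma~\ref{lem:V0} and annihilates $\theta$.
The implicit function theorem gives a curve $x(s)=s\theta+o(s)$ on which $\Gamma=0$.
On this curve $\nabla V^\top\Theta w$ does not depend on $u$, so the inequality in (i) holds with $u=v$.
Dividing it by $s^2$ and letting $s\downarrow0$ yields $\varphi(\omega,\Theta,0)\le(\beta_1-\alpha)h(0,\theta)<0$.
The claim is proved.

Fix $\omega$.
Since $\C(v)$ is compact, finitely many $\mu$ suffice in the claim.
The function $\varphi$ is affine in $\Theta$ and in $\mu$, and $\C(v)$ is convex.
The minimax theorem, on $\C(v)$ and the convex hull of these $\mu$, gives one $\mu_\omega\in\mathcal M_\omega$ with $\varphi(\omega,\Theta,\mu_\omega)<0$ for all $\Theta\in\C(v)$.

For $\omega'=(r',\theta',v')\in\Omega$ near $\omega$, we still have $\mu_\omega\in\mathcal M_{\omega'}$.
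For $\omega'$ near $\omega$ and small $\epsilon$, we also have $\varphi(\omega',\Theta,\mu_\omega)<0$ for all $\Theta\in\C_\epsilon(v')$.
Otherwise, violating systems with $\omega'\to\omega$ and $\epsilon\to0$ would have a cluster point in $\C(v)$ at which $\varphi(\omega,\cdot,\mu_\omega)\ge0$.

Cover $\Omega$ by finitely many such neighborhoods, take the smallest $\epsilon$, and combine the $\mu_\omega$ by a smooth partition of unity.
This gives a smooth, compactly supported function $\mu$ on $\real\times\real^n\times\real^m$.
By convexity, $\mu(\omega)\in\mathcal M_\omega$ and $\varphi(\omega,\Theta,\mu(\omega))<0$ for all $\omega\in\Omega$ and $\Theta\in\C_\epsilon(v)$.
The map $(x,v)\mapsto v+|x|\,\mu(|x|,x/|x|,v)$, with value $v$ at $x=0$, is continuous and has bounded derivatives for $x\ne0$, so it is Lipschitz.
Let $k$ be its projection onto $\U$, which does not alter it on $\B\times\V$.
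Then \eqref{blowup} gives the result.
\end{proof}

The second result concerns the update of the guess.
For $v\in\V\subseteq\V_0$, Lemma~\ref{lem:graph} gives $J[p(v)]\ge c_0$.
So we can define
\begin{gather*}
a(q,v):=\frac{q^\top Jp(v)}{J[p(v)]},\qquad
\delta(q,v):=q-a(q,v)\,p(v),\qquad
\psi(\delta):=\frac{\max\{0,-J[\delta]\}}{|\delta|^2}\,\delta,\\
\sigma(q,v):=|\psi(\delta(q,v))|,\qquad
\Psi(q,v):=a(q,v)\,H\psi(\delta(q,v)),
\end{gather*}
with $\psi(0):=0$.
The map $\psi$ is Lipschitz, since it is homogeneous of degree one and Lipschitz on the unit sphere.
Hence, for bounded $q$, $\Psi$ is Lipschitz and $|\Psi|$ is at most a constant times $\sigma$.

\begin{lemma}
\label{lem:update}
There is $c_1>0$ such that, for all $q=(y,w)$ and $v\in\V$:
\begin{enumerate}
\item[(a)] if $q\in\G(\Theta)$ with $\Theta\in\C(\bar u)$, then $2(v-\bar u)^\top\Psi(q,v)\le-\sigma(q,v)^2$;
\item[(b)] there is $\Theta'\in\C_\epsilon(v)$ with $|y-\Theta'w|\le c_1\sigma(q,v)$.
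\end{enumerate}
\end{lemma}
\begin{proof}
Write $\delta=\delta(q,v)$.
Part (a) is trivial if $J[\delta]\ge0$.
Otherwise it follows by multiplying \eqref{key} by $-J[\delta]/|\delta|^2$.

For (b), suppose that $\delta':=\delta((y',w),v)$ satisfies $J[\delta']\ge0$.
Since $p(v)^\top J\delta'=0$, the form is nonnegative on the span of $p(v)$ and $\delta'$, which contains $(y',w)$.
By Lemma~\ref{lem:graph}, $y'=\Theta'w$ for some $\Theta'\in\C_\epsilon(v)$.
It thus suffices to find such a $y'$ with $|y-y'|\le c_1\sigma$.

If $J[\delta]\ge0$, take $y'=y$.
Otherwise, pick $\Theta_0\in\C(v)$ and set $\rho:=y-\Theta_0w$.
Split $\delta=\delta_0+\delta_1$, with $\delta_0:=\delta((\Theta_0w,w),v)$ and $\delta_1:=\delta((\rho,0),v)$.
Then $\delta_0\in\G(\Theta_0)$ and $\rho=\bmat{I&-\Theta_0}\delta$.
With constants $c$ independent of $q$, $v$ and $\Theta_0$, we have
\[
J[\delta_0]\ge c_0|\delta_0|^2,\qquad
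J[\delta_1]\le J[(\rho,0)]=-\rho^\top\mb Q_\epsilon^{-1}\rho,\qquad
|\delta_1|\le c|\rho|,\qquad |\rho|\le c|\delta| .
\]
Hence $\tau:=J[\delta_0]-J[\delta_1]\ge|\delta|^2/c$.
Let $t:=\min\{1,-J[\delta]/\tau\}$ and $y':=y-t\rho$.
Then $\delta'=(1-t)\delta+t\delta_0$ and
\[
J[\delta']=(1-t)J[\delta]+tJ[\delta_0]-t(1-t)J[\delta_1]\ge(1-t)\big(J[\delta]+t\tau\big)=0 .
\]
Finally, $|y-y'|=t|\rho|\le-c\,J[\delta]/|\delta|=c\,\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar f$ be the maximum of $|\Theta w(x,u)|$ over $\C\times\B\times\U$.

\emph{(ii) implies (i).}
Fix $\Theta\in\C(\V)$ and $x_0$ with $V(x_0)<1$.
The function $\phi(x):=\min_{u\in\U}\nabla V(x)^\top\Theta w(x,u)$ is continuous.
For small $\eta$, the solution from $x_0$ stays in $\B$ and has speed at most $\bar f$.
So \eqref{decay} gives
\[
V(x_0)+t\min_{|x-x_0|\le\bar ft}\phi(x)\le\exp(-\beta t)\big(V(x_0)+\eta\big).
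\]
The controller does not appear in this inequality.
Let $\eta\to0$ and $\beta\to\alpha$, then subtract $V(x_0)$, divide by $t$ and let $t\to0$.
We obtain $\phi(x_0)\le-\alpha V(x_0)$, which extends to $\B$ by continuity.

\emph{(i) implies (ii) and \eqref{iss}.}
Fix $\beta_1\in(\beta,\alpha)$ and take $\epsilon$ and $k$ from Lemma~\ref{lem:feedback}, reducing $\epsilon$ so that $R\succ0$.
Let $\Pi$ be the Euclidean projection onto $\V$.
For gains $b_1>0$ and $\kappa\ge1$ chosen below, the controller is
\begin{equation}
\label{ctrl}
\begin{aligned}
&u=k(x,v),\qquad v=\Pi(z),\qquad y=\kappa^2(x-\xi),\\
&\dot\xi=y,\qquad \dot z=\kappa\,\Psi\big((y,w(x,u)),v\big)-\kappa b_1(z-v),
\end{aligned}
\end{equation}
with $\xi(0)=x(0)$ and $z(0)$ any fixed point of $\V$.

Let $\Theta\in\C(\bar u)$ with $\bar u\in\V$, and let $\bar e\le1$.
Consider a solution on the maximal interval where $V(x)<1$.
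Write $w=w(x,u)$ and $f:=\Theta w$.
Since $\dot y=\kappa^2(f+e-y)$ and $y(0)=0$, we have $|y|\le\bar f+1$.
Let $e_f$ solve $\dot e_f=\kappa^2(e-e_f)$ with $e_f(0)=0$, so that $|e_f|\le\bar e$.
Set
\[
\chi:=y-f-e_f,\qquad \sigma:=\sigma((f,w),v),\qquad \varrho:=|x|+\sigma+|z-v| .
\]
Below, $c$ denotes positive constants that do not depend on $\kappa$, $\Theta$, $\bar e$ or the solution.
Inequalities on derivatives hold almost everywhere.

Take $\Theta'\in\C_\epsilon(v)$ from Lemma~\ref{lem:update}(b) for $q=(f,w)$.
By Lemma~\ref{lem:feedback} and $|\nabla V(x)|\le c|x|$,
\begin{equation}
\label{est1}
\dot V\le-\beta_1V+c|x|(\sigma+\bar e).
\end{equation}
We have $|w-w(0,v)|\le c|x|$ and $\Theta'w(0,v)=0$, so $|f|\le c(|x|+\sigma)$.
Also, $|B(v-\bar u)|=|\Theta w(0,v)|\le|f|+c|x|$.
By Lemma~\ref{lem:V0}, the least singular value of $B$ is bounded away from zero on $\C$.
Therefore
\begin{equation}
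\label{est2}
|f|+|z-\bar u|\le c\varrho .
\end{equation}

The value of $\Psi$ in \eqref{ctrl} differs from $\Psi_0:=\Psi((f,w),v)$ by at most $c(|\chi|+\bar e)$, and $2|\Psi_0|\le c_2\sigma$ for a constant $c_2$.
Since $\bar u\in\V$, the projection satisfies $(z-\bar u)^\top(z-v)\ge|z-v|^2$.
Fix $b_1:=(1+c_2^2)/4$.
By Lemma~\ref{lem:update}(a) and \eqref{est2},
\begin{align}
\frac1\kappa\frac{d}{dt}|z-\bar u|^2
&\le-\sigma^2+c_2\sigma|z-v|-2b_1|z-v|^2+c\varrho(|\chi|+\bar e)\notag\\
&\le-\tfrac12\big(\sigma^2+|z-v|^2\big)+c\varrho(|\chi|+\bar e).\label{est3}
\end{align}
Next, $\dot\chi=-\kappa^2\chi-\dot f$.
As $f$ is a Lipschitz function of $(x,z)$, we have $|\dot f|\le c(|\dot x|+|\dot z|)\le c\kappa(\varrho+|\chi|+\bar e)$.
Hence
\begin{equation}
\label{est4}
\frac1\kappa\frac{d}{dt}|\chi|^2\le-2\kappa|\chi|^2+c|\chi|(\varrho+|\chi|+\bar e).
\end{equation}

Since $V(x)\ge|x|^2/c$ on $\B$, we can fix $b_2,c_3>0$, independent of $\kappa$, such that
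\[
-(\beta_1-\beta)V+c|x|\sigma-\tfrac{b_2}{2}\big(\sigma^2+|z-v|^2\big)\le-2c_3\varrho^2,
\]
where $c$ is the constant in \eqref{est1}.
Let $\W:=V+(b_2|z-\bar u|^2+|\chi|^2)/\kappa$.
From \eqref{est1}--\eqref{est4} and Young's inequality,
\begin{align*}
\dot\W+\beta\W
&\le-2c_3\varrho^2-2\kappa|\chi|^2+c(\varrho+|\chi|)(|\chi|+\bar e)+\frac c\kappa\big(\varrho^2+|\chi|^2\big)\\
&\le-\Big(c_3-\frac c\kappa\Big)\varrho^2-(2\kappa-c)|\chi|^2+c_4\bar e^{\,2},
\end{align*}
with $c_4$ independent of $\kappa$.
Also, $\W(0)\le V(x(0))+c/\kappa$, because $z(0)\in\V$ and $|\chi(0)|\le\bar f$.
For large $\kappa$, we thus have $\dot\W\le-\beta\W+c_4\bar e^{\,2}$ and $\W(0)<V(x(0))+\eta$.

Let $\gamma:=\max\{1,c_4/\beta\}$.
If $V(x(0))+\eta+\gamma\bar e^{\,2}\le1$, then $\bar e\le1$ and
\[
V(x(t))\le\W(t)\le\exp(-\beta t)\W(0)+\gamma\bar e^{\,2}\le\W(0)+\gamma\bar e^{\,2}<1 .
\]
All states are bounded, so the maximal interval is $[0,\infty)$.
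This proves \eqref{iss} and \eqref{decay}.

For $e=0$, the point $(x,\xi,z)=(0,0,\bar u)$ is an equilibrium.
The derivation of $\dot\W\le-\beta\W$ used only $x\in\B$ and $|y|\le\bar f+1$, which hold near this point.
Moreover, $\xi=x-(\chi+f)/\kappa^2$ and $|f|\le c(|x|+|z-\bar u|)$.
So, for $x\in\B$, $\W$ lies between two positive multiples of $|(x,\xi,z-\bar u)|^2$.
Exponential stability and convergence follow.
\end{proof}

We comment on Theorem~\ref{thm:main}.
The proof of necessity uses only \eqref{decay} and $u\in\U$.
Hence (i) is needed for \eqref{decay} even if the controller may depend on $\Theta$; in this sense, ignoring the model and the equilibrium input costs nothing.
The necessity concerns the given $V$, not stabilizability by any means.
By \eqref{iss}, the guarantee survives process noise during operation.
This also covers a system that is merely close to $\C(\V)$, since the mismatch acts as a small $e$.
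Measurement noise, which a large $\kappa$ would amplify, is not treated.
We do not claim that (i) can be tested efficiently, and we turn next to tractable sufficient conditions.

\section{Data-driven setpoint control via linear matrix inequalities}
\label{sec:lmi}

In this section the input is unconstrained, as in \cite{source}, and $\V\subset\real^m$ is any nonempty compact convex set.
Let $\Pi_R$ be the projection onto $\V$ and $D$ the diameter of $\V$, both in the norm $|\cdot|_R$.
With $L_1\in\real^{m\times n}$, define
\[
L=\bmat{L_1&L_2}:=R^{-1}H,\qquad
M(v):=\bmat{P\\Y\\v\otimes P\\0},\qquad
F:=\bmat{0\\0\\I_m\otimes P\\0}.
\]

\begin{theorem}
\label{thm:ct}
Under Assumptions~\ref{ass:rank} and~\ref{ass:eq}, suppose that $P\succ0$, $Y$, $\lambda>0$ and $\Lambda>0$ satisfy
\begin{equation}
\label{lmi:ct}
\bmat{
\Tp(\Zc^\top M(v))&\star&\star&\star&\star\\
F^\top\Zc&-\lambda I_m\otimes P&\star&\star&\star\\
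\lambda Y&0&-\lambda I&\star&\star\\
\mb A^{-1/2}M(v)&\mb A^{-1/2}F&0&-\Lambda I&\star\\
\Lambda\mb Q^{1/2}&0&0&0&-\Lambda I}\prec0\qquad\forall v\in\V .
\end{equation}
Fix $\epsilon>0$ so small that $R\succ0$ and \eqref{lmi:ct} holds with $\mb Q_\epsilon$ in place of $\mb Q$.
For $K:=YP^{-1}$ and any $\kappa>0$, consider
\begin{equation}
\label{ctrl:ct}
u=Kx+\Pi_R(z),\qquad z=\xi+\kappa L_1x,\qquad
\dot\xi=\kappa L_2\big(w(x,u)-w(0,0)\big)-\kappa z .
\end{equation}
For all $\bar u\in\V$ and $\Theta\in\C(\bar u)$, the point $(x,z)=(0,\bar u)$ is locally exponentially stable for $\dot x=\Theta w(x,u)$ with \eqref{ctrl:ct}.
Its basin of attraction contains all $(x,z)$ with $z\in\V$ and
\begin{equation}
\label{basin:ct}
x^\top P^{-1}x\le1-\frac{D^2}{\kappa\Lambda}.
\end{equation}
\end{theorem}
\begin{proof}
Let $V(x):=x^\top P^{-1}x$.
For $v\in\V$, $g,g'\in\real^n$ and $h\in\real^{mn}$, set $\tilde w:=M(v)g+Fh$ and
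\[
S(g,g',h):=2g'^\top\Zc^\top\tilde w+\lambda\big(|Yg|^2-h^\top(I_m\otimes P)h\big)
+\Lambda^{-1}\tilde w^\top\mb A^{-1}\tilde w+\Lambda g'^\top\mb Q_\epsilon g' .
\]
Suppose $V(x)\le1$, and take $g=P^{-1}x$ and $h=(Kx)\otimes g$.
Then $\tilde w=w(x,Kx+v)-w(0,v)$, and the term multiplied by $\lambda$ equals $|Kx|^2(1-V(x))\ge0$.
Young's inequality gives
\[
2g'^\top(y-\Zc^\top\tilde w)\le\Lambda g'^\top\mb Q_\epsilon g'+\Lambda^{-1}(y-\Zc^\top\tilde w)^\top\mb Q_\epsilon^{-1}(y-\Zc^\top\tilde w).
\]
By \eqref{J}, it follows that
\begin{equation}
\label{S}
2g'^\top y+\Lambda^{-1}J[(y,\tilde w)]\le S(g,g',h)\qquad\forall y,g'\in\real^n .
\end{equation}
By a Schur complement of the last three blocks, \eqref{lmi:ct} with $\mb Q_\epsilon$ says that $S(g,g,h)$ is negative definite in $(g,h)$.
As $\V$ is compact, $S(g,g,h)\le-\alpha g^\top Pg$ for some $\alpha>0$ and all $v\in\V$.

In closed loop, let $v:=\Pi_R(z)$, $q:=(\dot x,w(x,u))\in\G(\Theta)$ and $\delta:=q-p(v)=(\dot x,\tilde w)$.
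Then \eqref{S} with $g'=g$ gives
\begin{equation}
\label{dissV}
\dot V\le-\alpha V-\Lambda^{-1}J[\delta]\qquad\text{if }V(x)\le1 .
\end{equation}
Since $LN=I$, the controller satisfies
\[
\dot z=\kappa\big(L(q-p(0))-z\big)=\kappa(L\delta+v-z).
\]
Define, as is usual for dual averaging in convex optimization \cite{nesterov},
\[
\Phi(z):=|z-\bar u|_R^2-|z-v|_R^2=|v-\bar u|_R^2+2(v-\bar u)^\top R(z-v).
\]
The last term is nonnegative because $v$ is the projection of $z$ and $\bar u\in\V$.
The squared distance $|z-v|_R^2$ has gradient $2R(z-v)$, so $\nabla\Phi=2R(v-\bar u)$.
Lemma~\ref{lem:key} with $a=1$ yields
\begin{equation}
\label{dissPhi}
\kappa^{-1}\dot\Phi=2(v-\bar u)^\top H\delta-2(v-\bar u)^\top R(z-v)\le J[\delta]-\Phi .
\end{equation}
For $\W:=V+\Phi/(\kappa\Lambda)$, the terms $J[\delta]$ in \eqref{dissV} and \eqref{dissPhi} cancel.
Thus $\dot\W\le-\min\{\alpha,\kappa\}\W$ on $\{\W\le1\}$.
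This set is forward invariant and contains the points in \eqref{basin:ct}.
On it, $|x|^2$, $|v-\bar u|^2$ and $|q-p(\bar u)|^2$ are bounded by multiples of $\W$.
Moreover,
\[
\dot z=-\kappa(z-\bar u)+\kappa L(q-p(\bar u)),
\]
so solutions are complete and $z-\bar u$ also decays exponentially.
As $\W$ is at most a multiple of $|x|^2+|z-\bar u|^2$, exponential stability follows.
\end{proof}

The matrix in \eqref{lmi:ct} is affine in $v$.
For a design from data alone, one encloses $\V_0$ in a polytope $\V$ and imposes \eqref{lmi:ct} at its vertices.
For a single input and fixed $\lambda$, this amounts to two LMIs.

\subsection{Discrete time}

Here the guess $v$ is itself the controller state, and it is updated once $x^+$ has been measured.

\begin{theorem}
\label{thm:dt}
Under Assumptions~\ref{ass:rank} and~\ref{ass:eq}, suppose that $P\succ0$, $Y$, $\lambda>0$ and $\Lambda>0$ satisfy
\begin{equation}
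\label{lmi:dt}
\bmat{
-P&\star&\star&\star&\star&\star\\
\Zc^\top M(v)&-P&\star&\star&\star&\star\\
0&F^\top\Zc&-\lambda I_m\otimes P&\star&\star&\star\\
\lambda Y&0&0&-\lambda I&\star&\star\\
\mb A^{-1/2}M(v)&0&\mb A^{-1/2}F&0&-\Lambda I&\star\\
0&\Lambda\mb Q^{1/2}&0&0&0&-\Lambda I}\prec0\qquad\forall v\in\V .
\end{equation}
Fix $\epsilon>0$ so small that $R\succ0$ and \eqref{lmi:dt} holds with $\mb Q_\epsilon$ in place of $\mb Q$.
For $K:=YP^{-1}$, consider
\begin{equation}
\label{ctrl:dt}
u=Kx+v,\qquad v^+=\Pi_R(v+\kappa L\delta),\qquad \delta=\big(x^+,\,w(x,u)-w(0,v)\big).
\end{equation}
For all sufficiently small $\alpha,\kappa\in(0,1)$, all $\bar u\in\V$ and all $\Theta\in\C(\bar u)$, the point $(0,\bar u)$ is locally exponentially stable in $\real^n\times\V$ for $x^+=\Theta w(x,u)$ with \eqref{ctrl:dt}.
Its basin of attraction contains all $(x,v)$ with $v\in\V$ and
\begin{equation}
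\label{basin:dt}
x^\top P^{-1}x\le\min\Big\{1,\ \frac{1-D^2/(\kappa\Lambda)}{1-\alpha}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Keep $V$, $S$ and $\tilde w$ from the previous proof.
By a Schur complement, \eqref{lmi:dt} with $\mb Q_\epsilon$ says that $S(g,g',h)-g^\top Pg-g'^\top Pg'$ is negative definite, uniformly on $\V$.
So, for small $\alpha$ and $\kappa$,
\begin{equation}
\label{small}
S(g,g',h)+\frac\kappa\Lambda|L_1Pg'+L_2\tilde w|_R^2\le(1-\alpha)g^\top Pg+g'^\top Pg'
\end{equation}
for all $g$, $g'$, $h$ and $v\in\V$.
For $V(x)\le1$, combine this with \eqref{S} at $y=x^+$ and $g'=P^{-1}x^+$ to get
\[
V(x^+)\le(1-\alpha)V(x)-\Lambda^{-1}\big(J[\delta]+\kappa|L\delta|_R^2\big).
\]
Since $\Pi_R$ is nonexpansive and fixes $\bar u$, Lemma~\ref{lem:key} with $a=1$ gives
\[
|v^+-\bar u|_R^2\le(1-\kappa)|v-\bar u|_R^2+\kappa\big(J[\delta]+\kappa|L\delta|_R^2\big).
\]
Hence $\W:=V+|v-\bar u|_R^2/(\kappa\Lambda)$ satisfies
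\[
\W^+\le(1-\alpha)V+\frac{1-\kappa}{\kappa\Lambda}|v-\bar u|_R^2\qquad\text{if }V(x)\le1 .
\]
So $\{\W\le1\}$ is forward invariant, $\W$ decays geometrically on it, and the points in \eqref{basin:dt} enter it in one step.
\end{proof}

The admissible pairs $(\alpha,\kappa)$ are those satisfying \eqref{small}, which is linear in them.
The set \eqref{basin:dt} is the whole ellipsoid if $D^2\le\alpha\kappa\Lambda$, but it is empty if $D^2>\kappa\Lambda$.
Some cost is unavoidable in discrete time.
From $x(0)=0$, any controller gives $x(1)=B(u(0)-\bar u)$, which cannot be arbitrarily small for two given systems with different equilibrium inputs.
So \eqref{decay} with arbitrarily small $\eta$ has no discrete-time analogue unless $\V\cap\V_0$ is a single point.

\begin{remark}[Controller order]
The order $m$ of \eqref{ctrl:ct} and \eqref{ctrl:dt} is minimal among time-invariant, locally Lipschitz controllers if $\V\cap\V_0$ has nonempty interior.
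Indeed, let $u=\pi(x,\xi)$ with $\xi\in\real^s$.
Each system in $\C(\V)$ has a unique equilibrium input by Lemma~\ref{lem:V0}.
A closed-loop equilibrium with $x=0$ for each of them thus requires $\V\cap\V_0\subseteq\pi(0,\real^s)$, and this image has measure zero if $s<m$.
\end{remark}

\begin{remark}[Comparison with \cite{source}]
For $\V=\{\bar u_\star\}$, \eqref{lmi:ct} and \eqref{lmi:dt} are the programs of \cite[Thms.~1 and~2]{source}.
Then $D=0$ and $u=Kx+\bar u_\star$, so we recover their controller and basin; the estimator and the boundedness of $\V_0$ are not needed in this case.
For larger $\V$, the equilibrium input is not used, and \eqref{basin:ct} exhausts the interior of the ellipsoid as $\kappa\to\infty$.

Compared with \cite[Thm.~3]{source}, we stabilize the setpoint itself.
The hypotheses are not nested, since that theorem does not use Assumption~\ref{ass:eq} and poses its program at a single input.

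Theorem~\ref{thm:main} goes further than all three results in other respects.
Its condition is also necessary, it allows nonquadratic $V$ and input constraints, and it involves only the systems that admit the setpoint rather than all of $\C$.
\end{remark}

\section{Example}
\label{sec:example}

Let time be continuous, $n=2$ and $m=1$.
Sample $(x_1,x_2,u)$ at the eight points of $\{-1,1\}^3$, so that $\mb A=8I$.
Let $\Xi\Xi^\top=8I$ and $X_1=\Zc^\top W_0$ with
\[
\Zc^\top=\bmat{0&0&30&0&1&0\\0&-1&0&0&0&0.8}.
\]
Then $\C=\{\Zc^\top+\Delta\colon\|\Delta\|\le1\}$ and
\[
\V_0=\{v\colon900v^2+0.64\le1+v^2\}=\{v\colon|v|\le0.6/\sqrt{899}\}.
\]
Let the actual system be any element of $\C(\V_0)$.

The matrix $\Delta$ whose only nonzero entry is $\Delta_{22}=1$ gives a consistent system with $\dot x_2=0.8$.
Its matrices $A$, $B$, $C$ have zero second row.
The continuous-time programs of \cite[Thms.~1 and~3]{source} certify all of $\C$, so they are infeasible for every choice of $\bar u$, including the true one.

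We now verify (i) for $\V=\V_0$, $\U=[-1,1]$ and $V(x)=|x|^2$.
For $\Theta\in\C(v)$ and $|x|\le1$, take $u=v-x_1/2$, so that $|u|\le0.53$.
Then $\dot x=\Theta\tilde w$ with $\tilde w=(x_1,x_2,-x_1/2,ux_1,ux_2,0)$.
The equilibrium condition $\Delta_{23}v+\Delta_{26}=-0.8$ gives $\Delta_{23}^2+\Delta_{26}^2\ge0.64/(1+v^2)$.
So the other four entries of the second row of $\Delta$ have joint norm at most $0.61$.
The rows $\Delta_1$, $\Delta_2$ therefore satisfy
\[
|\Delta_1\tilde w|\le1.3|x_1|+1.2|x_2|,\qquad
|\Delta_2\tilde w|\le0.61\sqrt{1+u^2}\,|x|+0.5|x_1|\le1.2|x_1|+0.7|x_2| .
\]
Since $\Zc^\top\tilde w=(-15x_1+ux_2,\,-x_2)$, we obtain
\[
x^\top\dot x\le-13.7x_1^2+3|x_1x_2|-0.3x_2^2\le-0.1|x|^2 .
\]
Thus (i) holds with $\alpha=0.2$.
By Theorem~\ref{thm:main}, for any $r<1$, one controller with $|u|\le1$ regulates every system in $\C(\V_0)$ exponentially to the setpoint from all $|x(0)|\le r$, without knowing the equilibrium input.

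\section{Conclusion}

We have considered bilinear systems for which the setpoint is an equilibrium and noisy data confine the equilibrium input to a bounded set.
In continuous time, we have characterized when one dynamic controller attains the decay rate and sublevel set of a given Lyapunov function, and the condition is the same as if the model were known.
The LMIs of \cite{source}, imposed over the possible equilibrium inputs, yield explicit controllers with exact regulation in continuous and discrete time.
An exact condition in discrete time and the effect of measurement noise remain open.

\end{document}
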